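\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\hB}{\widehat{B}}

\begin{document}

\title{Tight VAT-Bounds for Unmodified Cache-Oblivious Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The VAT-model (virtual address translation model) adds the cache faults of page table walks to those counted by the EM-model (external memory model). Jurkiewicz, Mehlhorn, and Nicholson bounded the VAT-cost of a cache-oblivious algorithm in terms of its EM-cost, under a strengthened tall cache assumption. We give a formula that turns any family of EM-bounds into a VAT-bound for the unmodified algorithm. It implies their theorem, does not require the strengthened assumption, and can be smaller by an unbounded factor. If arity, page size, block sizes, and address space are powers of two, the formula is essentially exact: it is attained by access sequences that obey the given EM-bounds when granted two more blocks of cache. We also treat LRU, determine the worst-case cost of translation for the usual tall-cache bounds, and show that the strengthened assumption is necessary for recursive matrix transposition.
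\end{abstract}

\section{Introduction}

A processor can operate only on data in its cache, and data enters the cache in blocks. The EM-model counts these block transfers, which are called cache faults. With virtual memory there is a second source of faults. Each address is translated by following a path in a $K$-ary tree, and the nodes of this tree compete with the data for room in the cache. If a page holds $B$ items and the program uses $m$ items of address space, the tree has depth $d=\ceil{\log_K(m/B)}$, and one access may fault $d$ times. The VAT-model of Jurkiewicz and Mehlhorn~\cite{JM} counts faults of both kinds.

A cache-oblivious algorithm~\cite{FLPR} comes with a family of bounds: it incurs at most $C(\tM,\tB)$ faults for every cache size $\tM$ and block size $\tB$ that satisfy a tall cache assumption $\tM\ge g(\tB)$. We fix the input size and omit it from the notation. What does this family imply for a VAT-machine with cache size $M$ and page size $B$? Two answers are known. Jurkiewicz and Mehlhorn~\cite[Section~7]{JM} give each layer of the tree an equal share of the cache and view layer $i$ as an EM-machine with block size $K^iB$. This works well for algorithms without a tall cache assumption. Jurkiewicz, Mehlhorn, and Nicholson~\cite{JMN} group $d$ pages into a block and obtain the bound
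\begin{equation}\label{eq:old}
4d\,C(M/4,dB),\qquad\text{provided that } M\ge 4g(dB).
\end{equation}
This says nothing about smaller caches, and it leaves open whether the stronger assumption is needed. It also uses only one member of the family, which is expensive if $C$ decreases more slowly than $1/\tB$. For example, if $C$ is proportional to $\tB^{-1/2}$, then \eqref{eq:old} exceeds $C(M,B)$ by a factor $4\sqrt d$, however tall the cache is.

We determine what the whole family implies. Let $W=M/B$, and let $\nu(b,s)$ be the largest number of blocks of size $s$ that meet one block of size $b$. Write each known EM-bound as a triple $(w,b,c)$, meaning that $w$ blocks of size $b$ suffice for at most $c$ faults; Section~\ref{sec:EM} gives the exact conventions. Define
\begin{equation}\label{eq:Phi}
F(r)=\sum_{i=0}^{d-1}\ \min_{(w,b,c)}\ \nu(b,K^iB)\,\bigl(c+(r-1)w\bigr),
\qquad
\Phi(W)=\sup_{r=1,2,\ldots}\bigl(F(r)-(r-1)W\bigr).
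\end{equation}
Our main theorem (Theorem~\ref{thm:main}) states that the algorithm incurs at most $\Phi(W)$ faults under optimal replacement, and at most $F(r)$ faults under LRU whenever $F(r)\le rW$. The value $\Phi(W)$ is at most \eqref{eq:old} wherever the latter applies.

If $K$, $B$, and $m$ are powers of two, we prove a converse (Theorem~\ref{thm:lower}). There are access sequences with VAT-cost at least $\Phi(W)$ that obey every given bound with a power-of-two block size when granted two additional blocks. They obey the remaining bounds up to constant factors. Even an arbitrary fixed rearrangement of the address space gains at most a factor of two in faults and in cache size (Theorem~\ref{thm:layout}). Finally, when \eqref{eq:Phi} is evaluated on the exact EM-costs of a single execution and $W\ge d$, it gives the VAT-cost of that execution up to a factor of two in faults and a factor $O(\log d)$ in cache size. The logarithm cannot be avoided (Theorem~\ref{thm:instance}).

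For EM-bounds of the usual shape the answer has a closed form.

\begin{theorem}\label{thm:closed}
Let $0<\alpha\le1$, $\gamma>0$, and $\rho\ge1$ be constants. Let $T:[1,\infty)\to[0,\infty)$ be nonincreasing with $T(x)\le\rho\,T(2x)$, and let
\[ C(\tM,\tB)=\lceil m/\tB\rceil+T(\tM)/\tB^{\alpha}. \]
Consider the executions in address space $m$ that incur at most $C(\tM,\tB)$ EM-faults whenever $\tM$ is a multiple of $\tB$ and $\tM\ge\tB^{1+\gamma}$. Assume that $K$, $B$, and $m$ are powers of two and that $8dB\le M\le m/K$. Under optimal replacement as well as under LRU, the largest VAT-cost of such an execution is
\[ \Theta\Bigl(C(M,B)+h\,C(\hB^{1+\gamma},\hB)\Bigr),
\qquad\text{where } h=\floor{\log_K\frac mM}\text{ and }\hB=\Bigl(\frac{M}{hB}\Bigr)^{1/\gamma}. \]
The hidden constants depend only on $\alpha$, $\gamma$, and $\rho$.
\end{theorem}

The condition $M\ge 8dB$ merely asks for room for eight translation paths. Suppose that $\gamma=1$ and that $T\ge m$ does not depend on the cache size. Then the worst-case VAT-cost exceeds $C(M,B)$ by the factor
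\[ \Theta\bigl(1+h\,(hB^2/M)^{\alpha}\bigr). \]
For $\alpha=1$ this is $\Theta(1+(hB)^2/M)$. Thus the assumption in \eqref{eq:old} can be relaxed by replacing $d$ with $h$, it cannot be relaxed asymptotically any further, and below the threshold the cost rises gradually. For $\alpha=1/2$ the factor is constant once $M\ge h^3B^2$, whereas \eqref{eq:old} loses a factor of order $\sqrt d$.

Funnel sort~\cite{FLPR} sorts $n$ items in space $m=\Theta(n)$ with $O(1+(n/\tB)(1+\log n/\log(2\tM)))$ faults if $\tM\ge\tB^2$. On the machines of Theorem~\ref{thm:closed} it therefore incurs
\[ O\left(\frac nB\left(\log_Mn+\frac{(hB)^2}{M}\log_{M/(hB)}n\right)\right) \]
faults. This is $O((n/B)\log_Mn)$ if $M\ge(hB)^2$.

Several of our tools are known. Treating the layers as separate caches is the idea of~\cite{JM}. Dividing a cache according to marginal savings was studied by Stone, Turek, and Wolf~\cite{STW}, and the convexity of the optimal fault count was proved by Michaud~\cite{Michaud}. Phase arguments are standard~\cite{HK,ST}. Our main new point is that the dual of the problem of dividing the cache describes an access sequence, so that the best division gives the best possible bound. In related work, Albers, Favrholdt, and Giel~\cite{AFG} derive tight paging bounds from a locality constraint at one block size. Afshani et al.~\cite{Locality} relate cache-oblivious optimality to cost measures based on spatial and temporal distance.

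\section{The EM-Model}\label{sec:EM}

We measure all sizes in items. An \emph{execution} is a finite sequence $\sigma$ of integer addresses in $[0,m)$. A \emph{$b$-block} is a nonempty set of the form $[jb,(j+1)b)\cap[0,m)$. Let $E_\sigma(w,b)$ be the least number of loads with which an initially empty cache of $w\ge1$ blocks of size $b$ can serve $\sigma$. Blocks may be loaded ahead of time, and every load counts as a fault. A cache-oblivious algorithm generates the same execution for all $w$ and $b$.

A \emph{guarantee} is a set $G$ of triples $(w,b,c)$ of positive integers. An execution \emph{satisfies} $G$ if $E_\sigma(w,b)\le c$ for all triples in $G$. We adopt two conventions, neither of which changes the set of satisfying executions. First, $w\le c$ in every triple. A run with $c$ loads never holds more than $c$ blocks, so we may replace $w$ by $\min(w,c)$. Second, $G$ contains the triple $(1,m,1)$, which holds for every execution. A bound $C$ with tallness function $g$ yields the triples $(\min(\lfloor\tM/\tB\rfloor,c),\tB,c)$, where $c=\lfloor C(\tM,\tB)\rfloor$ and $\tM\ge\max(\tB,g(\tB))$.

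Recall that $\nu(b,s)$ is the largest number of $s$-blocks that meet a single $b$-block. We always have $\nu(b,s)\le\ceil{b/s}+1$. If $b$ divides $s$, then $\nu(b,s)=1$, and if $s$ divides $b$, then $\nu(b,s)\le b/s$. Since a $2s$-block is the union of one or two $s$-blocks,
\begin{equation}\label{eq:nu}
\nu(b,2s)\le\nu(b,s)\le2\nu(b,2s).
\end{equation}

\begin{lemma}\label{lem:block}
With $\nu=\nu(b,s)$ we have $E_\sigma(\nu w,s)\le\nu E_\sigma(w,b)$.
\end{lemma}
\begin{proof}
Follow an optimal run with $w$ blocks of size $b$, and keep exactly those $s$-blocks that meet one of its cached blocks.
\end{proof}

We include a short proof of the next fact, using the standard interval formulation of paging.

\begin{lemma}[\cite{Michaud}]\label{lem:convex}
The function $w\mapsto E_\sigma(w,b)$ is nonincreasing and convex on the positive integers.
\end{lemma}
\begin{proof}
Monotonicity is clear. For any two consecutive requests to the same block, form the open time interval between them. The second request needs no load precisely if the block is kept throughout the interval. A set of intervals can be kept if and only if each request time lies in at most $w-1$ of them, because one slot is taken by the requested block. Hence $|\sigma|-E_\sigma(w,b)$ is the maximum of $\sum_Ix_I$ subject to $x_I\in\{0,1\}$ and $\sum_{I\ni t}x_I\le w-1$ for all request times $t$.

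The ones in each column of the constraint matrix are consecutive. The matrix is therefore totally unimodular, and allowing $0\le x_I\le1$ does not change the maximum. The average of optimal solutions for cache sizes $w-1$ and $w+1$ is a fractional solution for cache size $w$. So the maximum is concave in $w$.
\end{proof}

\section{The VAT-Model}

We use the model of~\cite{JM,JMN}. A page holds $B<m$ items, and the cache holds $W=M/B$ pages; $B$ and $W$ are positive integers. The translation tree has arity $K\ge2$ and layers $0,\ldots,d$, where $d=\ceil{\log_K(m/B)}$. Put $B_i=K^iB$. The nodes on layer $i$ correspond to the $B_i$-blocks, and those on layer $0$ are the data pages. Every node occupies one page of the cache. The root is permanently available, and we do not count it as a node. If it is to occupy a page of the cache, replace $W$ by $W-1$.

An access to address $x$ requests the node on layer $i$ whose block contains $x$, for $i=d-1,\ldots,0$ in this order. A node has to be in the cache when it is requested. Starting from an empty cache, let $V_\sigma(W)$ be the number of faults under optimal replacement, and let $L_\sigma(W)$ be the number under LRU. Three simple observations will be used repeatedly.
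\begin{itemize}
\item The requests on layer $i$ are the requests of $\sigma$ on an EM-machine with block size $B_i$.
\item A stretch of the request sequence with $U$ distinct nodes causes at least $U-W$ faults. An initial stretch causes at least $U$ faults.
\item Under LRU, a repeated request to a node faults if and only if at least $W$ distinct other nodes were requested since the previous request to it.
\end{itemize}
One way to manage the cache is to reserve $w_i$ pages for layer $i$. Therefore
\begin{equation}\label{eq:S}
V_\sigma(W)\le S_\sigma(W):=\min\Bigl\{\ \sum_{i=0}^{d-1}E_\sigma(w_i,B_i)\ :\ w_i\ge1,\ \sum_{i=0}^{d-1}w_i\le W\Bigr\},
\end{equation}
where $S_\sigma(W)=\infty$ for $W<d$.

\section{EM-Bounds as VAT-Bounds}

The quantity $F(r)$ has a direct meaning. An execution with at most $c$ faults on $w$ blocks touches at most $c+(r-1)w$ blocks in $r$ consecutive stretches, if a block is counted once per stretch. So $F(r)$ bounds the number of nodes touched in $r$ stretches. A cache of $W$ pages can save at most $(r-1)W$ of the corresponding loads, which suggests the formula for $\Phi$. We now show that this formula is an upper bound.

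Fix a guarantee $G$ and write
\[ f_r(s)=\min_{(w,b,c)\in G}\nu(b,s)\bigl(c+(r-1)w\bigr),\qquad\text{so that}\qquad F(r)=\sum_{i=0}^{d-1}f_r(B_i). \]

\begin{theorem}\label{thm:main}
Let $\sigma$ satisfy $G$, and let $W\ge1$.
\begin{enumerate}
\item[(a)] $V_\sigma(W)\le S_\sigma(W)\le\Phi(W)$.
\item[(b)] $L_\sigma(W)\le F(r)$ for every integer $r\ge1$ with $F(r)\le rW$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Since $F(r)\ge rd$, we have $\Phi(W)=\infty$ for $W<d$. So let $W\ge d$, and abbreviate $E_i(w)=E_\sigma(w,B_i)$. Start with $w_i=1$ for all $i$. Hand out the other $W-d$ pages one at a time, always to a layer whose saving $E_i(w_i)-E_i(w_i+1)$ is largest. Let $\lambda$ be the largest saving still available at the end; it is a nonnegative integer.

By Lemma~\ref{lem:convex}, the successive savings of each layer are nonincreasing. Hence all savings taken are at least $\lambda$, and all savings not taken are at most $\lambda$. It follows that the final value $w_i$ minimizes $E_i(x)+\lambda x$ over the integers $x\ge1$. For any $(w,b,c)\in G$ and $\nu=\nu(b,B_i)$, Lemma~\ref{lem:block} now gives
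\[ E_i(w_i)+\lambda w_i\le E_i(\nu w)+\lambda\nu w\le\nu\,(c+\lambda w). \]
We minimize over $G$, sum over the layers, and use $\sum_iw_i=W$. This yields $S_\sigma(W)\le F(\lambda+1)-\lambda W\le\Phi(W)$.

(b) Cut a prefix of the node requests into at most $r$ stretches, and let $U_j$ be the number of distinct nodes in stretch $j$. We claim that
\begin{equation}\label{eq:foot}
\textstyle\sum_jU_j\le F(r).
\end{equation}
Fix a layer $i$, and let $x_j$ be the number of distinct nodes of this layer in stretch $j$. For $(w,b,c)\in G$ and $\nu=\nu(b,B_i)$, a cache of $\nu w$ blocks of size $B_i$ incurs at least $\sum_jx_j-(r-1)\nu w$ faults on $\sigma$. By Lemma~\ref{lem:block} it needs at most $\nu c$. Thus $\sum_jx_j\le f_r(B_i)$, and summing over $i$ proves \eqref{eq:foot}.

Now cut all node requests greedily into maximal phases with at most $W$ distinct nodes. Suppose there are more than $r$ phases. Take the first $r$ of them and extend the last by one request. Then $\sum_jU_j=rW+1>F(r)$, contrary to \eqref{eq:foot}. So there are at most $r$ phases. LRU faults at most once per node and phase, and hence at most $F(r)$ times by \eqref{eq:foot}.
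\end{proof}

To apply the theorem, it is enough to pick one triple for each layer.

\begin{corollary}\label{cor:pick}
Let $\sigma$ satisfy $G$. For $0\le i<d$ let $(w_i,b_i,c_i)\in G$, and suppose that
\[ \sum_i\nu(b_i,B_i)\,w_i\le W'\qquad\text{and}\qquad\sum_i\nu(b_i,B_i)\,c_i\le Q. \]
If $W'\le W$, then $V_\sigma(W)\le\Phi(W)\le Q$. If $W'<W$, then $L_\sigma(W)\le QW/(W-W')$.
\end{corollary}
\begin{proof}
We have $F(r)\le Q+(r-1)W'$, which gives the first claim. If $W'<W$, there is a least $r$ with $F(r)\le rW$. Either $r=1$ or $(r-1)W<F(r-1)\le Q+(r-1)W'$. In both cases $r-1\le Q/(W-W')$, and so $F(r)\le QW/(W-W')$.
\end{proof}

We recover \eqref{eq:old} by using the triple for $\tM=M/4$ and $\tB=dB$ on every layer. It has $w\le W/(4d)$, and
\[ \sum_{i=0}^{d-1}\nu(dB,B_i)\le d+\sum_{i=1}^{d-1}\bigl(d/K^i+2\bigr)\le4d-2. \]
Hence $\Phi(W)\le(4d-2)\,C(M/4,dB)$.

Different triples do better even if $C$ is proportional to $1/\tB$. Suppose that $C(\tM,\tB)=T/\tB$ for $\tB\le m$ and $\tM\ge\tB^2$, that $K$ and $B$ are powers of two, and that $W\ge d$. Let $w$ be the largest power of two not exceeding $W/d$. On layer $i$, use $w$ blocks of size $\min(B_i,w)$. Then
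\[ V_\sigma(W)\le\sum_{i\ge0}\frac{T}{B_i}+\frac{dT}{w}\le\frac TB\left(\frac K{K-1}+\frac{2(dB)^2}{M}\right). \]
For $K=2^9$ and $M\ge4(dB)^2$, the factor in parentheses is below $1.51$, while \eqref{eq:old} gives $4$.

\section{Matching Lower Bounds}

In this section $K$, $B$, and $m$ are powers of two. We show that the numbers $f_r(s)/r$, rounded up, are the numbers of $s$-blocks met by one set of addresses, for all powers of two $s$ at once. Scanning this set $r$ times gives the extremal execution. A \emph{scan} of a set accesses its elements once in increasing order.

\begin{theorem}\label{thm:lower}
Let $K$, $B$, and $m$ be powers of two. For every guarantee $G$ and every integer $r\ge1$ there is an execution $\sigma_r$ with the following properties.
\begin{enumerate}
\item[(a)] Let $(w,b,c)\in G$. If $b$ is a power of two, then $E_{\sigma_r}(w+2,b)\le c$. For any other $b$, we have $E_{\sigma_r}(6w+7,b)\le6c$.
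\item[(b)] $V_{\sigma_r}(W)\ge F(r)-(r-1)W$ for all $W$. In particular, $\sup_rV_{\sigma_r}(W)\ge\Phi(W)$.
\item[(c)] If $F(r)>rW$, then $L_{\sigma_r}(W-t)\ge(1-d/t)F(r)$ for all integers $t$ with $d<t<W$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $s=1,2,4,\ldots,m$ let $u(s)=\ceil{f_r(s)/r}$. The triple $(1,m,1)$ gives $u(m)=1$. By \eqref{eq:nu} and $\ceil{2x}\le2\ceil x$,
\[ u(2s)\le u(s)\le2u(2s). \]
We select blocks from the top down, beginning with the only $m$-block. Suppose that $u(2s)$ blocks of size $2s$ have been selected. Select both halves of $u(s)-u(2s)$ of them and one half of each of the others. The selected blocks of size one form a set $X$ that meets exactly $u(s)$ blocks of size $s$, for $s=1,2,4,\ldots,m$. Let $\sigma_r$ consist of $r$ scans of $X$.

(a) If $X$ meets at most $y$ blocks of size $b$, then for every integer $z\ge0$
\begin{equation}\label{eq:pin}
E_{\sigma_r}(z+1,b)\le\max\bigl(y,\ ry-(r-1)z\bigr).
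\end{equation}
Indeed, we can keep $z$ of the blocks, or all of them if there are fewer, from their first use onwards. The others pass through the remaining slot, at one fault per block and scan.

Given $(w,b,c)\in G$, let $y=\ceil{(c+(r-1)w)/r}$. Since $w\le c$, we have $y\le c$. Also $ry\le c+(r-1)w+(r-1)$. Together,
\begin{equation}\label{eq:y}
\max\bigl(y,\ ry-(r-1)(w+1)\bigr)\le c.
\end{equation}
If $b\ge m$, then $X$ meets one $b$-block. If $b<m$ is a power of two, then $X$ meets $u(b)\le y$ of them. In both cases \eqref{eq:pin} with $z=w+1$ and \eqref{eq:y} give $E_{\sigma_r}(w+2,b)\le c$.

Otherwise there is a power of two $s\le m$ with $b<s<2b$. Then $\nu(b,s)\le2$, and hence $u(s)\le2y$. An $s$-block meets at most three $b$-blocks, so $X$ meets at most $6y$ of them. We apply \eqref{eq:pin} with $6y$ in place of $y$ and with $z=6(w+1)$. By \eqref{eq:y}, the right-hand side is at most $6c$.

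(b) Each scan requests $U=\sum_{i<d}u(B_i)\ge F(r)/r$ distinct nodes. The $r$ scans therefore cause at least $rU-(r-1)W$ faults.

(c) Here $U>W$. Call a requested node \emph{light} if its subtree contains at most $t$ requested nodes. The subtrees of the nodes on one layer are disjoint. So each layer has at most $U/t$ requested nodes that are not light, and at least $(1-d/t)U$ nodes are light.

Consider the time between the last request to a light node $v$ in one scan and its first request in the next scan. All requested nodes outside the subtree of $v$ are requested during this time: those to the right of $v$, those to its left, and its ancestors. There are at least $U-t>W-t$ of them. Hence $v$ faults in every scan, and the total is at least $(1-d/t)rU\ge(1-d/t)F(r)$.
\end{proof}

Part (c) matches Theorem~\ref{thm:main}(b). Let $r^*$ be the least $r$ with $F(r)\le rW$, so that the upper bound for LRU is $F(r^*)$. If $r^*=1$, then $\sigma_1$ causes at least $F(1)$ faults under any strategy. If $r^*>1$, then $F(r^*-1)>(r^*-1)W\ge F(r^*)-W$, and therefore
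\[ L_{\sigma_{r^*-1}}(W-t)\ge(1-d/t)\bigl(F(r^*)-W\bigr). \]
For $t$ near $\sqrt{dW}$, both $t/W$ and $d/t$ tend to zero as $W/d$ grows. If $r^*$ does not exist, part (c) gives arbitrarily many faults.

One might hope to escape the lower bound by laying out the data differently. The next theorem shows that a layout fixed in advance does not help much, even if it is tailored to the guarantee and the machine.

\begin{theorem}\label{thm:layout}
In the setting of Theorem~\ref{thm:lower}, let $\pi$ be any injective map from $[0,m)$ into an address space of size at least $m$. The executions $\sigma_r$ can be chosen such that, in addition, $\sup_rV_{\pi(\sigma_r)}(W)\ge\Phi(2W)/2$.
\end{theorem}
\begin{proof}
Toss a fair coin for every block of size $2,4,\ldots,m$. Define a random permutation $\tau$ of $[0,m)$ by flipping bit $j$ of an address $x$ if the coin of the $2^{j+1}$-block containing $x$ shows heads. For each power of two $s\le m$, the map $\tau$ permutes the $s$-blocks. Hence $\tau(X)$ may replace $X$ in the previous proof.

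Fix $s=B_i$ with $i<d$, and choose one representative of $X$ in each of the $u(s)$ blocks of size $s$ that it meets. Condition on the coins of all blocks larger than $s$. The images of the representatives under $\tau$ are then independent and uniformly distributed in distinct $s$-blocks.

For a representative $x$, let $Z_x$ be the number of representatives, including $x$, that $\pi\circ\tau$ maps into the same $s$-block as $x$. Once $\tau(x)$ is given, this block is determined, and it has at most $s$ preimages under $\pi$. Each preimage is the $\tau$-image of another representative with probability at most $1/s$. Thus $\mathbb E[Z_x]\le2$, and $\mathbb E[1/Z_x]\ge1/2$ by Jensen's inequality. The set $\pi(\tau(X))$ meets at least $\sum_x1/Z_x$ blocks of size $s$, and hence at least $u(s)/2$ in expectation.

Summing over the layers, we find a $\tau$ for which each of the $r$ rearranged scans requests at least $F(r)/(2r)$ nodes. The number of faults is then at least $F(r)/2-(r-1)W=\frac12\bigl(F(r)-(r-1)\cdot2W\bigr)$.
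\end{proof}

\section{Cache-Oblivious Algorithms with Tall Caches}

We turn to Theorem~\ref{thm:closed}. The top layers of the tree fit into the cache entirely. Most of the other $\Theta(h)$ layers can be given only $O(W/h)$ pages each. With so few slots, the tall cache assumption admits block sizes up to $O(\hB)$. The cost per layer thus falls geometrically until $B_i$ reaches $\hB$ and stays level from there on. The lower bound below needs no additional blocks.

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Note that $1\le h\le d\le W/8$ and $W\le m/B\le C(M,B)$. We regard $C$ as a function of real arguments that are at least one. It is nonincreasing in both arguments, and it changes by at most a constant factor when they change by constant factors. Call a pair $(w,b)$ of positive integers \emph{admissible} if $w\ge b^\gamma$. The hypothesis says that $E_\sigma(w,b)\le C(wb,b)$ for all admissible pairs.

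\smallskip\noindent\emph{Upper bound.}
Let $k=\min(d,h+5)$ and $w^*=\floor{W/(8k)}\ge1$. Let $b^*$ be the largest power of two for which $(w^*,b^*)$ is admissible. Since $h\le k\le6h$, we have $w^*=\Theta(\hB^\gamma)$ and $b^*=\Theta(\hB)$. We apply Corollary~\ref{cor:pick} with the following choices.
\begin{itemize}
\item On the layers $i\ge k$, use the triple $(1,m,1)$. Such layers exist only if $k=h+5$. As $m<K^{h+1}M$, they contribute at most $\sum_{i\ge h+5}m/B_i\le2W/K^4\le W/8$ to both the space and the faults.
\item On the layers $i<k$ with $B_i\ge b^*$, use $w^*$ blocks of size $b^*$. Here $\nu=1$, and each layer contributes at most $C(w^*b^*,b^*)$ faults.
\item On the layers $i<k$ with $B_i<b^*$, use $w_i=w^*+\floor{W/(8K^i)}$ blocks of size $B_i$. This pair is admissible, and $w_iB_i\ge M/8$. The layer contributes at most $C(M/8,B_i)\le K^{-i\alpha}C(M/8,B)$ faults; we use that $B_i$ divides $m$ and that $\alpha\le1$.
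\end{itemize}
The total space is at most $W/8+kw^*+W/4\le W/2$. The total number of faults is at most
\[ Q=\frac W8+k\,C(w^*b^*,b^*)+\frac{C(M/8,B)}{1-2^{-\alpha}}=O\Bigl(C(M,B)+h\,C(\hB^{1+\gamma},\hB)\Bigr). \]
The corollary gives $V_\sigma(W)\le Q$ and $L_\sigma(W)\le2Q$.

\smallskip\noindent\emph{Lower bound.}
Let $V^*$ be the largest value of $V_\sigma(W)$ among the executions that obey the hypothesis. Since $L_\sigma\ge V_\sigma$, it suffices to bound $V^*$. One scan of $[0,m)$ obeys the hypothesis, and so
\begin{equation}\label{eq:scan}
V^*\ge m/B\ge W.
\end{equation}
Note also that an execution meets the bound for $(w,b)$ whenever it touches at most $w$ blocks of size $b$, since it then faults at most $\ceil{m/b}$ times.

First, scan the $2W$ addresses $0,B,\ldots,(2W-1)B$ exactly $r=\floor{T(2M)/(4WB^\alpha)}$ times. They lie below $2M\le m$. If $wb\ge2M$, they meet at most $w$ blocks of size $b$. If $wb<2M$, they meet at most
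\[ \min(2W,\ceil{2M/b})\le4W\min(1,B/b)\le4W(B/b)^\alpha \]
blocks, and the $r$ scans cost at most $T(2M)/b^\alpha\le C(wb,b)$. Hence the hypothesis holds, and $V^*\ge rW\ge T(2M)/(4B^\alpha)-W$. Together with \eqref{eq:scan}, this gives $V^*=\Omega(C(M,B))$.

Second, let $u=\ceil{2W/h}$, and let $c^*$ be the minimum of $C(wb,b)$ over the admissible pairs with $w<u$. These pairs have $w<2\hB^\gamma$ and $b<2^{1/\gamma}\hB$. Therefore $c^*=\Omega(C(\hB^{1+\gamma},\hB))$. Scan the addresses $jB_{h-1}$, $0\le j<u$, exactly $r=\floor{c^*/u}$ times. They are available because $uB_{h-1}\le2K^{h-1}M\le m$. If $w\ge u$, they meet at most $w$ blocks. If $w<u$, the cost is at most $ru\le c^*$. So the hypothesis holds again. The $u$ addresses have distinct nodes on each of the layers $0,\ldots,h-1$, and thus each scan requests at least $uh\ge2W$ nodes. Using $u\le3W/h$, we obtain
\[ V^*\ge ruh/2\ge h(c^*-u)/2\ge hc^*/2-3W/2. \]
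Together with \eqref{eq:scan}, this gives $V^*=\Omega(hc^*)$.
\end{proof}

The worst case occurs for a standard algorithm. The recursive transposition of~\cite{FLPR} copies the entries of an $N\times N$ matrix one by one to their places in a second matrix, both in row-major order. It incurs $O(1+N^2/\tB)$ faults if $\tM\ge\tB^2$. An argument in the style of Hong and Kung~\cite{HK} shows that it needs $M=\Omega((dB)^2)$ to retain this bound in the VAT-model.

\begin{theorem}\label{thm:transpose}
Let $K$, $B$, and $N$ be powers of two with $N\ge B^2$. Let two row-major $N\times N$ matrices start at addresses $0$ and $N^2$, let $m=2N^2$, and assume $d\le W\le N$. An algorithm that transposes by copying the entries one by one, in any order, incurs
$\Omega\bigl(\frac{N^2}B\cdot\frac{(dB)^2}M\bigr)$ VAT-faults.
\end{theorem}
\begin{proof}
Let $\ell=1+\floor{\log_K(N/B)}$. Distinct rows have distinct nodes on the layers $0,\ldots,\ell-1$. We have $\ell\le d$, and $m/B\le2(N/B)^3$ implies $d\le5\ell$. Cut the execution into groups of $q=\ceil{W/\ell}^2$ copies, and note that $q\le\min(N^2,4W^2/\ell^2)$. If a complete group touches $x$ rows of the source and $y$ rows of the target, then $xy\ge q$. It therefore requests at least $\ell(x+y)\ge2\ell\sqrt q\ge2W$ nodes and causes at least $W$ faults. The total is at least $W\floor{N^2/q}\ge N^2\ell^2/(8W)\ge N^2d^2/(200W)$.
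\end{proof}

\section{Individual Executions}

So far, tightness referred to the worst execution with a given guarantee. Now let $G_\sigma$ be the guarantee that lists all exact costs $E_\sigma(w,b)$ of one nonempty execution $\sigma$. For this guarantee $\Phi=S_\sigma$, by Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:pick}. We show that $S_\sigma$ is close to $V_\sigma$ for every $\sigma$. Let $H_k=1+1/2+\cdots+1/k$.

\begin{theorem}\label{thm:instance}
\begin{enumerate}
\item[(a)] For every execution $\sigma$ and every $W\ge d$,
\[ \tfrac12\,S_\sigma(\floor{3H_dW})\le V_\sigma(W)\le S_\sigma(W). \]
\item[(b)] Let $W\ge3d$ and $h=\floor{\log_K(m/M)}\ge1$. For every integer $r\ge1$ there is an execution $\sigma$ with $V_\sigma(W)\le hW$ and $S_\sigma(W')\ge r$ for all $W'<H_hW/6$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The second inequality is \eqref{eq:S}. For the first, cut $\sigma$ into phases. A phase is complete with the access that raises its number of distinct nodes to at least $2W$; the last phase may remain incomplete. Let $U_j$ be the number of distinct nodes in phase $j$. Then $U_j<2W+d\le3W$.

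The first phase causes at least $U_1$ faults, and every later complete phase causes at least $U_j-W\ge U_j/2$. If there is an incomplete phase other than the first, it has fewer than $U_1$ nodes. Hence $\sum_jU_j\le2V_\sigma(W)$.

Within a phase, the number of distinct nodes on layer $i$ is nonincreasing in $i$. It is therefore at most $w_i=\floor{3W/(i+1)}$. With $w_i$ pages, layer $i$ has to load each of its nodes at most once per phase. Thus $\sum_iE_\sigma(w_i,B_i)\le\sum_jU_j$, and $\sum_iw_i\le\floor{3H_dW}$.

(b) The execution has stages $\ell=1,\ldots,h$. Let $u_\ell=\floor{W/(3\ell)}\ge W/(6\ell)$. Stage $\ell$ consists of $r$ scans of the addresses $jB_{\ell-1}$, $0\le j<u_\ell$, all of which lie below $K^{h-1}M\le m$. It requests $u_\ell$ nodes on each of the layers $0,\ldots,\ell-1$, and $\ceil{u_\ell/K^j}$ nodes on layer $\ell-1+j$ for $1\le j\le d-\ell$. These are at most $\ell u_\ell+u_\ell+d\le W$ nodes, so each stage needs at most $W$ faults.

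Any division of $W'<H_hW/6\le\sum_\ell u_\ell$ pages gives fewer than $u_\ell$ pages to layer $\ell-1$ for some $\ell$. This layer faults in each of the $r$ scans of stage $\ell$.
\end{proof}

Part (a) carries comparisons from one model to the other. Suppose that $E_\sigma(kw,b)\le kE_{\sigma'}(w,b)$ for some integer $k$ and all $w$ and $b$. Then $V_\sigma(k\floor{3H_dW})\le2kV_{\sigma'}(W)$ for all $W\ge d$.

The logarithmic factor is necessary here. Let $K$, $B$, and $m$ be powers of two, take $\sigma$ from part (b), and fix $W'<H_hW/6$. Applied to $G_\sigma$, Theorem~\ref{thm:lower} yields an execution that is no worse than $\sigma$ on any EM-machine, up to constant factors in cache size and faults. Yet it incurs at least $r$ VAT-faults with $W'$ pages, where $r$ is arbitrary, while $\sigma$ incurs at most $hW$ with $W$ pages. For $m\ge M^2$ we have $H_h=\Theta(H_d)$.

\section{Conclusion}

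We have given a VAT-bound for unmodified algorithms that uses all of their EM-bounds together. For power-of-two parameters it is best possible up to two blocks of EM-cache. For bounds of the form $T/\tB$ under the standard tall cache assumption, and on the machines of Theorem~\ref{thm:closed}, address translation costs a factor $\Theta(1+(hB)^2/M)$ in the worst case. Our lower bounds concern access sequences that are executed as given or under a fixed layout. They do not rule out a different algorithm that solves the same problem with fewer faults.

\end{document}
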